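# The Linear Dimension of the Smallest Accurate Generative Model Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cares only about some features of its observations can use a generative model that is wrong about everything else. We ask how small the linear dimension of such a model can be if it must predict those features exactly after every history. The minimum can be far below that of any accurate aggregation of the observations, and we show that it cannot be computed. For hidden Markov models of linear dimension $n$, with three observations and no impossible histories, no algorithm distinguishes a minimum of at most 93 from a minimum of at least $n-93$. Three observations are the fewest for which this can happen. If the action and observation sets may grow, an undecidable gap between $O(\log n)$ and $n-O(\log n)$ remains even when every prediction may be off by $1/20$. The minimum is computable for Markov systems with no impossible histories, and also when models must be POMDPs and are measured by their number of hidden states.

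## 1 Introduction and Preliminaries

An agent with only a few questions about its environment may hope to answer them with a small model. Talvitie, Wolfe, & Singh (2008) pursued this hope by merging as many observations as possible without changing the predictions of interest, and then modeling the merged system correctly. Their model must still predict every distinction that it keeps, although the agent needs some of those distinctions only as evidence. A model that predicted them incorrectly might be smaller and serve equally well. In this paper we ask how small an accurate model can be, and whether the smallest one can be found.

We work with finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. A sequence $a_1o_1\ldots a_ko_k$ is called a *history* when it lies in the past and a *test* when it lies in the future. A *system* is a nonnegative function $p$ on such sequences with $p(\emptyset)=1$ and $\sum_o p(hao)=p(h)$ for all $h$ and $a$. A history $h$ is *possible* if $p(h)>0$, and the prediction of a test $t$ at $h$ is then $p(t|h)=p(ht)/p(h)$. A system has *full support* if all histories are possible. When there is only one action we omit it.

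### 1.1 Linear Dimension

The *linear dimension* of $p$ is the rank of the matrix with entries $p(t|h)$, or equivalently of the matrix with entries $p(ht)$ (Singh, James, & Rudary 2004). It is the size of a linear predictive state representation (PSR) of $p$ (Littman, Sutton, & Singh 2002).

We will bound linear dimensions by building machines. A *machine* has finitely many states, an initial row vector $\alpha$ whose entries sum to 1, and real matrices $W_{ao}$ such that, for each $a$, every row of $\sum_oW_{ao}$ sums to 1. It assigns to $h$ the weight $\alpha W_h\mathbf 1$, where $W_h$ is the product of the matrices along $h$.

The parameters of a machine may be negative, like those of a PSR. If all the weights $\alpha W_h\mathbf 1$ are nonnegative, they form a system whose linear dimension is at most the number of states. A machine with nonnegative parameters is a *POMDP*, or a *hidden Markov model* (HMM) if it has one action. Machines given to or returned by algorithms have rational parameters.

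### 1.2 Accurate Models

The agent's features define a *partition of interest* $\hat{\mathcal O}$ of $\mathcal O$. A *set test* $T$ is an alternating sequence of actions and classes of $\hat{\mathcal O}$. Its prediction is the sum of the predictions of the tests it contains.

**Definition 1.** *An* accurate model *of $(p,\hat{\mathcal O})$ is a system $q$, with the same actions and observations, such that*
$$q(h)>0\quad\text{and}\quad q(T|h)=p(T|h) \tag{1}$$
*for every set test $T$ and every history $h$ that is possible under $p$. We write $\mu$ for the least linear dimension of an accurate model.*

We call $q$ *one-step accurate* if the equality in (1) is required only for set tests of length one. We call it *$\epsilon$-accurate* if the equality is relaxed to $|q(T|h)-p(T|h)|\le\epsilon$. All of these models are generative, in that they assign probabilities to all futures.

Talvitie, Wolfe, & Singh call a refinement $\hat{\mathcal O}'$ of $\hat{\mathcal O}$ *accurate* if $p(T|h)$ depends on $h$ only through its actions and its classes in $\hat{\mathcal O}'$. Such a refinement gives an accurate model: run the aggregate system, which emits classes of $\hat{\mathcal O}'$, and choose a uniformly random member of each emitted class. This model has the same linear dimension as the aggregate system, so $\mu$ is at most that dimension. It can be much less.

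**Example:** A gauge shows a level in $\{0,\ldots,k\}$ or an alarm, and the agent cares only about alarms. After level $i$, the alarm occurs with probability $(1+i/k)/4$. With probability $1/4$ the level is repeated, and otherwise a uniformly random level is shown. At the start, and after an alarm, the gauge behaves as it does after level 0.

Any two levels give different alarm probabilities, so an accurate refinement must separate all observations. The linear dimension is $k+1$. Indeed, in a vanishing combination of the $k+1$ transition rows, the row sums and the alarm column force the uniform parts to cancel, and the repetitions then force every coefficient to be zero.

Now replace each repetition of level $i$ by a jump to level $k$ with probability $i/k$, and to level 0 otherwise. The transition rows become affine in $i$, so the new system has linear dimension 2. The replacement preserves the expectation of every affine function of the level. By induction on length, the prediction of each set test is affine in $i$ and is the same in both systems. Hence $\mu\le2$.

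### 1.3 Main Theorem

Our main result is that savings of this kind cannot be detected, even when they amount to almost the whole system.

**Theorem 1.** *Fix $N\ge200$. Consider HMMs with three observations, full support and linear dimension $n\ge N$, each given with a partition of interest whose only accurate refinement separates all observations. No algorithm distinguishes the following cases, even when one of them is promised to hold:*

*(a) Some accurate model has linear dimension at most $93$.*

*(b) Every one-step accurate model, and hence every accurate model, has linear dimension at least $n-93$.*

Since $1\le\mu\le n$, the gap is as wide as possible up to the constant 93. The number of observations is also optimal. With two observations, the partition either has one class, in which case $\mu=1$, or two, in which case $q=p$ and $\mu=n$.

**Corollary 1.** *On the systems of Theorem 1, no algorithm computes a number between $\mu$ and $n\mu/200$. Moreover, for any algorithm that always returns an accurate model, there are systems with arbitrarily large $n$ and with $\mu\le93$ on which the returned model has linear dimension at least $n-93$.*

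*Proof.* We have $93n/200<n-93$ for $n\ge200$, and the linear dimension of a returned machine can be computed. An algorithm violating either claim would therefore distinguish (a) from (b) for some $N$. □

## 2 Relationship to Model Minimization

When every observation is of interest, the smallest linear representation can be found in polynomial time by the methods of Schützenberger (1961). See Kiefer (2020) for an exposition and Rosas, Boyd, & Baltieri (2025) for their use on world models. Minimizing with nonnegative parameters is NP-hard but decidable (Kiefer & Wachter 2014). Talvitie, Wolfe, & Singh (2008) search among finitely many aggregations of one system. In all of these problems the model reproduces the system or an aggregate of it, whereas Definition 1 lets the modeled process itself vary.

The idea that a wrong model can be smaller and just as useful is not ours. It underlies the value equivalence principle for MDPs (Grimm *et al.* 2020), and our example is in that spirit. Talvitie & Singh (2011) identified the cost of predicting observations that are needed only as evidence, and avoided it with non-generative models. Such models fall outside Definition 1, and our lower bounds do not apply to them.

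It is known to be undecidable whether a given weighted automaton defines a probability distribution (Denis & Esposito 2004). That fact does not settle our question, since when one small candidate has a negative probability another might succeed. Our main task is to build a system in which the failure of one candidate rules out all small models.

Related effects of positivity are known. Benvenuti & Farina (1999) showed that it can force many states in the realization of a fixed low-rank sequence. Ma (2026) showed that overlapping HMM marginals can force every joint process to have infinite rank. We are not aware of an earlier result on computing or approximating $\mu$.

## 3 Hiding a Small Model

Our source of undecidability is a version of the value 1 problem for probabilistic automata. It combines a theorem of Rote (2025) with a construction of Gimbert & Oualhadj (2010). Appendix A gives a proof with the constants we need.

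**Lemma 1.** *Consider rational probabilistic automata with 12 states and 6 letters whose acceptance probabilities satisfy $\theta(\emptyset)=1/2$ and $\theta(w)<1$ for every word $w$. No algorithm distinguishes those with $\sup_w\theta(w)=1/2$ from those with $\sup_w\theta(w)=1$.*

Fix such an automaton and let $m=N+2$. For integers $d\ge0$ put $y_d=64^{m-d}$, and define
$$b_+(y)=y+y^2,\qquad b_-(y)=1-y-y^2,$$
$$G_+(y)=\frac{y}{b_+(y)},\qquad G_-(y)=\frac{-y}{b_-(y)},\qquad G_0(y)=0.$$
We have $y_d\ge1$ for $d\le m$ and $y_d\le1/64$ for $d>m$. It follows that
$$
\begin{aligned}
&b_-(y_d)\le-1,\quad \tfrac1{2y_d}\le G_\pm(y_d)\le\tfrac1{y_d} &&\text{for } d\le m,\\
&b_-(y_d)\ge\tfrac12,\quad |G_\pm(y_d)|\le1 &&\text{for } d>m.
\end{aligned}\tag{2}
$$

The system will show an observation that selects $G_+$ or $G_-$, and a model will be free to choose the odds of that selection. Every average of $G_+$ and $G_-$ is small until $d=m$ and then rises, and we will see that representing this takes about $m$ dimensions. In contrast, the weights $b_+$ and $b_-$ sum to 1 and cancel both denominators, so they need only a few dimensions. Their defect is that $b_-$ is sometimes negative. The automaton will determine whether other terms always make up for this.

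### 3.1 The System

Let $\mathcal O=\{-1,0,1\}$, with classes of interest $Z=\{0\}$ and $X=\{-1,1\}$. Write $\chi(o)=-1$ on $Z$ and $\chi(o)=1$ on $X$. Let $\nu$ give probability $1/2$ to 0 and $1/4$ to each of $\pm1$, so that $\chi$ is a fair sign under $\nu$. In subscripts we abbreviate $\pm1$ to $\pm$.

Put $c=1/(20y_0^4)$. A pair of weights $u=(u_+,u_-)$ defines
$$P_u(\pm1)=cu_\pm,\qquad P_u(0)=1-c(u_++u_-).$$
For $j\in\mathcal O$ and $\tau\in\{-1,1\}$, it also defines
$$\pi_u(j,\tau)=\tfrac12P_u(j)\left(1+\tfrac12\tau G_j(y_d)\right).$$
We use three choices of weights, with $b_\pm$ evaluated at $y_d$:
$$
u^{\rm sig}=(b_+,b_-),\qquad
u^{\rm rej}=(b_+,2b_-^2),\qquad
u^{\rm acc}=\begin{cases}(\frac12,\frac12)&d\le m,\\ u^{\rm sig}&d>m.\end{cases}
$$
Both $u^{\rm acc}$ and $u^{\rm rej}$ are positive. The entries of $u^{\rm acc}$ and of $u^{\rm sig}$ sum to 1, and those of $u^{\rm rej}$ sum to at most $10y_0^4$. So $u^{\rm acc}$ and $u^{\rm rej}$ give strictly positive distributions $\pi_u$.

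The system $p$ emits independent episodes, each with three phases.

1. **Reading.** Observations are drawn from $\nu$ and read as bits, with $Z$ as 0 and $X$ as 1. The codewords $0,10,\ldots,1^50$ stand for the automaton's six letters, and $1^6$ ends the phase. The automaton is run on the resulting word $w$. Its verdict is not shown.
2. **Waiting.** Observations are drawn from $\nu$ until a 0 appears. The *delay* $d$ is the number of nonzero observations in this phase.
3. **Closing.** A pair $(j,\tau)$ is drawn from $\pi_u$, where $u$ is $u^{\rm acc}$ or $u^{\rm rej}$ according to the verdict. The system shows $j$, then an independent $\sigma$ drawn from $\nu$, and then an observation $o$ drawn with probability $\nu(o)(1+\tau\sigma\chi(o))$.

Note that $\pi_u$ is affine in $u$. Averaging over the verdict and over $\tau$, the probability of the closing observations given the preceding history is therefore
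$$P_u(j)\,\nu(\sigma)\,\nu(o)\left(1+\tfrac12\sigma\chi(o)G_j(y_d)\right), \tag{3}$$
where now $u=\theta(w)u^{\rm acc}+(1-\theta(w))u^{\rm rej}$.

Expression (3) is always positive, so $p$ has full support. After $j=1$, the observations $\sigma=1$ and $\sigma=-1$ give different predictions for $\chi(o)$. Hence the only accurate refinement separates all three observations.

### 3.2 Bounding Dimension from Above

In both $u^{\rm sig}$ and $u^{\rm rej}$, the weight $u_\pm$ is a polynomial multiple of $b_\pm$. So in both cases the entries of $\pi_u$ are polynomials in $y_d$ of degree at most 4. Such polynomials can be produced without counting the delay.

**Lemma 2.** *Let $\pi(y)$ be a vector of rational polynomials of degree at most 4 whose entries sum to 1, and let $d_0\ge0$. Five machine states, entered when the delay reaches $d_0$, can complete the waiting phase and exit with weights $\pi(y_d)$ for every final delay $d\ge d_0$. If $\pi(y_d)$ is strictly positive for all large $d$, then the parameters of these states are nonnegative for all large $d_0$.*

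*Proof.* Write $\pi(y)=\sum_{i=0}^4\gamma_iy^i$. The state is the number $k$ of lit lamps among four, all of which are lit on entry. At each nonzero observation, each lit lamp independently stays lit with probability $1/64$. When 0 is observed, state $k$ exits with weights
$$B_k=\sum_{i=0}^{k}\gamma_i\,y_{d_0}^i\binom ki\Big/\binom4i .$$
The entries of $B_k$ sum to 1, because those of $\gamma_0$ sum to 1 and those of every other $\gamma_i$ sum to 0.

At delay $d$, each lamp is lit with probability $y_d/y_{d_0}$. The expectation of $\binom ki$ is therefore $\binom4i(y_d/y_{d_0})^i$, and that of $B_k$ is $\pi(y_d)$.

Under the positivity assumption, the lowest nonzero coefficient of each entry of $\pi$ is positive, since $y_d\to0$. The corresponding entry of $B_k$ is either identically zero or is dominated by that term when $y_{d_0}$ is small. □

**Lemma 3.** *The system $p$ has linear dimension $n\le m+94$. An HMM for $p$ can be computed from the automaton and $m$.*

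*Proof.* Reading uses $12\cdot6=72$ states, which hold the automaton's state and the unfinished codeword. Closing uses 11 states: six for $(j,\tau)$, then two for $\tau$, then three for $\tau\sigma$. The pair $(j,\tau)$ is drawn on the transition that ends the waiting phase. The last closing transition returns to the initial distribution.

For waiting after a rejection, apply Lemma 2 to $u^{\rm rej}$ with $d_0=0$. After an acceptance, use $m+1$ states to count the delays $0,\ldots,m$, and then apply Lemma 2 to $u^{\rm sig}$ with $d_0=m+1$. The total is $72+11+10+(m+1)$ states.

To obtain an HMM, search for a $d_0>m$ at which both applications of Lemma 2 have nonnegative parameters. The lemma guarantees that the search ends. Then count all delays below $d_0$ explicitly after either verdict. □

**Lemma 4.** *If $\theta(w)\le1/2$ for all $w$, then $\mu\le93$.*

*Proof.* In the first machine of Lemma 3, delete the $m+1$ counting states and apply Lemma 2 to $u^{\rm sig}$ with $d_0=0$. This leaves 93 states. The new machine assigns weights $q$ exactly as $p$ does, except that the weights $u$ in (3) are replaced by
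$$u'=\theta u^{\rm sig}+(1-\theta)u^{\rm rej},\qquad\theta=\theta(w).$$

We first check that $q$ is a system. We have $u'_+=b_+>0$, and $u'_->0$ when $d>m$. When $d\le m$, (2) gives
$$u'_-=|b_-|\bigl(2(1-\theta)|b_-|-\theta\bigr)\ge\tfrac12 .$$
Also $u'_++u'_-=u_++u_-$, so $P_{u'}(0)=P_u(0)>0$. Thus $q$ is a system with full support. It differs from $p$ only in how it divides the event $j\ne0$ between $j=1$ and $j=-1$.

It remains to check accuracy. By (3), for every value of $j$, the signs $\chi(\sigma)$ and $\chi(o)$ are independent and fair. So at any history before the current episode's $j$ is shown, the remaining classes of that episode have the same distribution under $p$ and $q$. Once $j$ has been shown, even the remaining observations of the episode have the same distribution. The classes determine where episodes end, and later episodes are independent of the history. Hence all future classes have the same joint distribution under $p$ and $q$, which is (1). □

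### 3.3 Bounding Dimension from Below

We now show that no choice of nonnegative odds avoids counting to $m$.

**Lemma 5.** *Suppose that, for every $d$, the number $g_d$ is a convex combination of $G_+(y_d)$ and $G_-(y_d)$, and that $3/4\le z_d\le5/4$. Then the matrix $(z_{i+k}\,g_{i+k})_{0\le i,k\le m}$ is nonsingular.*

*Proof.* Put $e_d=8^{m-d}z_dg_d$. By (2), $e_m\ge3/8$ and $|e_d|\le\frac54\,8^{-|d-m|}$ for all $d$. Thus
$$\sum_{d\ne m}|e_d|\le\frac54\cdot\frac27<\frac38 .$$
After its columns are reversed, the matrix $(e_{i+k})$ is strictly diagonally dominant, and hence nonsingular. It differs from the stated matrix only by nonzero scalings of rows and columns. □

**Lemma 6.** *We always have $n\ge m-2$. If $\sup_w\theta(w)=1$, then every one-step accurate model has linear dimension at least $m+1$.*

*Proof.* Let $q$ be one-step accurate. Fix a word $w$, and let $U$ be the sequence of classes that encodes $w$ and ends the reading phase. Define
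$$f(d)=\sum_{h\in UX^dZ}\ \sum_{j,\sigma,o}\sigma\chi(o)\,q(hj\sigma o).$$
The matrix $(f(i+k))$ is obtained from the matrix $(q(ht))$ by summing the rows in $UX^i$ and taking linear combinations of the columns in $X^kZ\mathcal O^3$. Its rank is therefore at most the linear dimension of $q$.

We compute $f$ from one-step predictions alone. Let $h\in UX^dZ$. By (3) and accuracy, the $q$-expectation of $\chi(o)$ after $hj\sigma$ is $\sigma G_j(y_d)/2$, and $q(X|hj)=1/2$. So the $q$-expectation of $\sigma\chi(o)$ after $hj$ is $G_j(y_d)/4$.

Accuracy also makes every class in the first two phases have probability $1/2$, so that $q(UX^dZ)=2^{-|U|-d-1}$. Finally, it gives $q(X|h)=cz_d$, where
$$z_d=\theta(w)+(1-\theta(w))\left(b_+(y_d)+2b_-(y_d)^2\right).$$
Since $G_0=0$, these facts combine to give
$$f(d)=c\,2^{-|U|-d-3}\,z_dg_d , \tag{4}$$
where $g_d$ is the $q$-expectation of $G_j(y_d)$ given $UX^dZ$ and $j\ne0$. Because $q$ is nonnegative, $g_d$ is a convex combination of $G_+(y_d)$ and $G_-(y_d)$. The factor in front of $z_dg_d$ only scales the rows and columns of $(f(i+k))$.

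If $\sup_w\theta(w)=1$, choose $w$ with $1-\theta(w)\le1/(40y_0^4)$. Then $3/4\le z_d\le5/4$ for all $d$, and Lemma 5 gives rank at least $m+1$.

For the first claim, take $q=p$ and $w=\emptyset$. Then
$$2z_dg_d=\left(u^{\rm acc}_+G_+(y_d)+u^{\rm acc}_-G_-(y_d)\right)+\left(-y_d+2y_d^2+2y_d^3\right).$$
Set $d=i+k$ with $0\le i,k\le m$. The first bracket gives a matrix of rank $m+1$, by Lemma 5 with all $z_d$ equal to 1. The second is a sum of three geometric sequences and gives a matrix of rank at most 3. Hence $n\ge m-2$. □

We can now conclude Theorem 1. From the automaton we have computed an HMM of the required kind, with $n\ge m-2=N$. If $\sup\theta=1/2$, then Lemma 4 gives case (a). If $\sup\theta=1$, then Lemmas 3 and 6 give case (b), because $m+1\ge n-93$. An algorithm distinguishing the cases would contradict Lemma 1.

## 4 Approximate Accuracy

The proof above depends on matching very small probabilities, so one might hope that a fixed tolerance removes the difficulty. With larger action and observation sets, it does not.

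**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $N$. Consider POMDPs with linear dimension $n\ge N$, at most $C\log n$ actions and at most $n+1$ observations, each given with a two-class partition of interest. No algorithm distinguishes the following cases, even when one of them is promised to hold:*

*(a) Some exactly accurate model has linear dimension at most $C\log n$.*

*(b) Every $\frac1{20}$-accurate model has linear dimension at least $n-C\log n$.*

*Proof.* Choose $\ell\ge16$ with $M=2^\ell\ge N$, and let $k=8\ell$. We need a set $R$ of $M$ vectors in $\{-1,1\}^k$, any two differing in at least $k/4$ coordinates, such that
$$\sum_{r\in R}r=0,\qquad \frac1M\sum_{r\in R}rr^\top=I. \tag{5}$$
A standard random linear code suffices. Draw $v_1,\ldots,v_k$ uniformly from $\mathbb F_2^\ell$ and take the vectors $((-1)^{x\cdot v_i})_i$ for $x\in\mathbb F_2^\ell$. Equation (5) holds if the $v_i$ are distinct and nonzero, which fails with probability at most $\binom{k+1}2 2^{-\ell}$. By Hoeffding's inequality, the distance condition fails with probability at most $2^\ell e^{-k/8}$. These bounds sum to less than 1, so $R$ can be found by search.

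**The system.** The actions are $1,\ldots,k$, and the classes of observations are $\{0\}$ and $R$. Let $\nu$ now show 0 with probability $1/2$, and otherwise a uniform element of $R$.

Episodes are again independent. Each begins with $L=\lceil\log_2(2k)\rceil$ reading phases, and is accepted if all $L$ runs of the automaton accept. Given the words read, this has probability $\Theta=\prod_{i=1}^L\theta(w_i)<1$. Three steps follow, and actions matter only in the last.

1. A uniform $r\in R$ is shown.
2. An element $r'\in R$ is shown. It equals $r$ if the episode was accepted, and is uniform otherwise.
3. On action $i$, a uniform element of $R$ is shown if $r'_i=1$, and 0 is shown if $r'_i=-1$. We call this *answering* $r'_i$.

This description is a POMDP with rational parameters.

A machine can perform step 3 with $k+1$ states. State 0 draws from $\nu$. State $i\ge1$ shows a uniform element of $R$ on action $i$, and draws from $\nu$ on other actions. We enter state $i$ with weight $r'_i$ and state 0 with weight $1-\sum_ir'_i$. On action $i$, the weight of observation 0 is then $(1-r'_i)/2$, as required.

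Reading takes at most $144L$ states, step 1 takes two, and step 2 takes $M+1$. So $n\le M+O(\ell)$. On the other hand, the matrix of probabilities of $r'$ given $r$ is $\Theta I+(1-\Theta)\mathbf 1\mathbf 1^\top/M$. It is nonsingular when all the words read are empty, so $n\ge M$.

**The case $\sup\theta=1/2$.** Here $\Theta\le1/(2k)$ always. Let $q$ agree with $p$, except that in step 2 it shows $r'$ with probability
$$\frac{1+\Theta\,r^\top r'}{M}\ \ge\ \frac1{2M}.$$
By (5), this is a distribution with mean $\Theta r$, which is also the mean of $r'$ under $p$. Before $r'$ is shown, the prediction of a set test depends on the distribution of $r'$ only through its mean. Afterward, the two systems agree for the rest of the episode. They also have the same possible histories, so $q$ is accurate.

Step 2 of $q$ needs only $k+1$ states. State 0 shows a uniform $r'$, and state $i\ge1$ shows $r'$ with probability $(1+r'_i)/M$. After an acceptance we enter state $i$ with weight $r_i$ and state 0 with the remaining weight. After a rejection we enter state 0. Hence $q$ has linear dimension $O(\ell)=O(\log n)$.

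**The case $\sup\theta=1$.** Let $q$ be $\epsilon$-accurate with $\epsilon=1/20$. Fix a history $h$ that ends the reading phases with $\Theta>39/40$, and use action 1 wherever the action does not matter. Put $Q_{rr'}=q(r'|hr)$.

Let $T_i$ be the two-step set test that shows an element of $R$ and then answers $r_i$ to action $i$. We have $p(T_i|hr)\ge\Theta$. Every history $hrr'$ is possible, so we may apply $\epsilon$-accuracy there as well as at $hr$. This gives
$$\Theta-\epsilon\le q(T_i|hr)\le\epsilon+\sum_{r':\,r'_i=r_i}Q_{rr'} .$$
Averaging over $i$ and using the distance of the code,
$$\Theta-2\epsilon\le Q_{rr}+\tfrac34(1-Q_{rr}).$$
Hence $Q_{rr}>1/2$ for every $r$. The rows of $Q$ are nonnegative and sum to at most 1, so $Q$ is strictly diagonally dominant. The linear dimension of $q$ is therefore at least $M\ge n-O(\log n)$.

The theorem now follows from Lemma 1. □

## 5 When the Smallest Model Can Be Found

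Each of our small models exploits a linear dependence among the predictions that follow different observations. Without such a dependence, aggregation is already optimal.

**Theorem 3.** *Let $p$ have full support and let $\hat{\mathcal O}'$ be an accurate refinement. Suppose that, for every $h$, $a$ and $O\in\hat{\mathcal O}$, the functions $T\mapsto p(T|haO')$ are linearly independent as $O'$ ranges over the classes of $\hat{\mathcal O}'$ inside $O$. Then $\mu$ equals the linear dimension of the aggregate system of $\hat{\mathcal O}'$.*

*Proof.* Every accurate model $q$ satisfies
$$p(aOT|h)=\sum_{O'\subseteq O}q(aO'|h)\,p(T|haO')\qquad\text{for all }T.$$
By independence, these equations determine $q(aO'|h)$. They depend on $h$ only through its actions and refined classes. By the chain rule, all accurate models therefore have the same aggregate system, and $p$ is one of these models. Aggregation sums rows and columns of $(q(ht))$, so it cannot increase rank. The reverse inequality was shown in Section 1.2. □

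A system is *Markov* if its predictions depend only on its *state*, which is the last observation, or $\emptyset$ at the start. Our example shows that aggregation need not be optimal for such systems, but the optimum can still be found.

**Theorem 4.** *If $p$ is Markov and has full support, then some smallest accurate model is Markov. If the transition probabilities are rational, $\mu$ can be computed from them.*

*Proof.* Let $V$ be the span of the vectors $(p(T|o))_{o\in\mathcal O}$ over all set tests, including the empty one. It can be computed by starting from $\mathbf 1$ and closing under the linear maps that prepend one step to a set test. Consider positive tables $Q$, with a row for each state $s$ and a column for each pair $ao$, that satisfy
$$\sum_{o\in O}\bigl(Q_{s,ao}-p(ao|s)\bigr)v_o=0\qquad\text{for all }s,\ a,\ O\in\hat{\mathcal O},\ v\in V. \tag{6}$$
Taking $v=\mathbf 1$ shows that such a table defines a Markov system. Induction on test length shows that this system is accurate. Its linear dimension is the rank of $Q$, since the column of any nonempty test is a multiple of the column of its first step.

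Conversely, let $q$ be any accurate model, and choose a history $h_s$ for each state $s$. The table $Q_{s,ao}=q(ao|h_s)$ is positive, and it satisfies (6) by accuracy at $h_s$ and at $h_sao$. Its rank is at most the linear dimension of $q$.

Thus $\mu$ is the least rank of a positive solution of (6). This is computable because the theory of the real numbers is decidable (Tarski 1951). □

Finally, the choice of linear dimension as the measure of size matters. The following proof uses products of predictions, as Talvitie, Wolfe, & Singh (2008) did to bound history length.

**Theorem 5.** *Given a POMDP and a partition of interest, one can compute the least number of states of a POMDP, with real parameters, that is an accurate model.*

*Proof.* Let the given POMDP $(\alpha,W)$ have $k$ states, and treat the parameters of a $k'$-state POMDP $(\alpha',W')$ as unknowns. Whether $p(h)>0$ implies $q(h)>0$ depends only on which unknowns are zero. For each of the finitely many patterns of zeros, it is a decidable inclusion between regular languages.

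The remaining condition is $p(hT)q(h)=q(hT)p(h)$ for all $h$ and $T$. For fixed $T$, it is linear in $\alpha W_h\otimes\alpha'W'_h$. For fixed $h$, it is linear in $(W_T\mathbf 1,W'_T\mathbf 1)$, where $W_T=\sum_{t\in T}W_t$. In each family, the span of the vectors up to a given length stops growing as soon as it fails to grow once. So it suffices to check $|h|<kk'$ and $|T|<k+k'$.

We are left with finitely many polynomial conditions, which we can decide for each $k'\le k$. □

## 6 Conclusions

A generative model can be far smaller than every accurate aggregation if it is allowed to mispredict what the agent does not care about. We have shown that the attainable linear dimension cannot be computed, even coarsely, for HMMs with three observations and full support. With growing action and observation sets, this remains true under a constant error tolerance.

Our accuracy criteria apply at every possible history, and the histories that force a large model may be extremely unlikely. We have not addressed error averaged over histories. It also remains open how wide the gap in Theorem 2 can be when the numbers of actions and observations are fixed.

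## A Proof of Lemma 1

We use Theorem 1(a) of Rote (2025): given a rational probabilistic automaton $A$ with 7 states and 4 letters, it is undecidable whether some word is accepted with probability greater than $1/7$. The amplification below follows Gimbert & Oualhadj (2010). Rote also discusses such amplification.

We add two letters, $\#$ and $\dagger$. The new automaton starts on one of two sides, each with probability $1/2$. Transitions not mentioned leave the state unchanged.

- The left side has the states of $A$ together with *failed* and *won*, and it starts as $A$ does. The original letters act on the states of $A$ as usual. On $\#$, an accepting state of $A$ restarts $A$, and any other state of $A$ moves to *failed*. On $\dagger$, every state of $A$ moves to *won*, and *failed* restarts $A$.
- The right side has its own states *alive*, *failed* and *lost*, and it starts *alive*. On $\#$, *alive* stays with probability $1/7$ and otherwise moves to *failed*. On $\dagger$, *alive* moves to *lost*, and *failed* moves to *alive*.

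This makes 12 states. The accepting ones are *won* and the two right-side states other than *lost*.

Split a word $w$ into blocks ending in $\dagger$, followed by a remainder that does not affect acceptance. Suppose block $i$ contains $k_i$ segments ending in $\#$, and let $x_i$ be the product of the probabilities that $A$ accepts these segments. Then
$$\theta(w)=\frac12\Bigl(1-\prod_i(1-x_i)\Bigr)+\frac12\prod_i\bigl(1-7^{-k_i}\bigr).$$
With no blocks this equals $1/2$. With at least one block the second product is less than 1, so $\theta(w)<1$.

If $A$ accepts no word with probability greater than $1/7$, then $x_i\le7^{-k_i}$ for all $i$, and $\theta(w)\le1/2$.

If $A$ accepts some $v$ with probability $x>1/7$, take $w=((v\#)^k\dagger)^K$ with $K=\lceil(7/x)^{k/2}\rceil$. As $k\to\infty$, we have $Kx^k\to\infty$ and $K7^{-k}\to0$, so $\theta(w)\to1$. □

## References

Benvenuti, L., and Farina, L. 1999. An example of how positivity may force realizations of 'large' dimension. *Systems & Control Letters* 36(4):261–266.

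Denis, F., and Esposito, Y. 2004. Learning classes of probabilistic automata. In *Proceedings of the Conference on Learning Theory (COLT)*.

Gimbert, H., and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. In *Proceedings of the International Colloquium on Automata, Languages and Programming (ICALP)*.

Grimm, C.; Barreto, A.; Singh, S.; and Silver, D. 2020. The value equivalence principle for model-based reinforcement learning. In *Advances in Neural Information Processing Systems 33 (NeurIPS)*.

Kiefer, S. 2020. Notes on equivalence and minimization of weighted automata. arXiv:2009.01217.

Kiefer, S., and Wachter, B. 2014. Stability and complexity of minimising probabilistic automata. In *Proceedings of the International Colloquium on Automata, Languages and Programming (ICALP)*.

Littman, M.; Sutton, R.; and Singh, S. 2002. Predictive representations of state. In *Advances in Neural Information Processing Systems 14 (NIPS)*, 1555–1561.

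Ma, R. 2026. Dynamical packaging systems: Evolution, invariants, and local-to-global realization. arXiv:2611.41492.

Rosas, F. E.; Boyd, A.; and Baltieri, M. 2025. AI in a vat: Fundamental limits of efficient world modelling for agent sandboxing and interpretability. arXiv:2504.04608.

Rote, G. 2025. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. In *Mathematical Foundations of Computer Science (MFCS)*, LIPIcs 345, article 86. Full version: arXiv:2412.05198.

Schützenberger, M. P. 1961. On the definition of a family of automata. *Information and Control* 4:245–270.

Singh, S.; James, M. R.; and Rudary, M. R. 2004. Predictive state representations: A new theory for modeling dynamical systems. In *Uncertainty in Artificial Intelligence (UAI)*, 512–519.

Talvitie, E., and Singh, S. 2011. Learning to make predictions in partially observable environments without a generative model. *Journal of Artificial Intelligence Research* 42:353–392.

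Talvitie, E.; Wolfe, B.; and Singh, S. 2008. Building incomplete but accurate models. In *Proceedings of the International Symposium on Artificial Intelligence and Mathematics (ISAIM)*.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
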